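# Optimal Characteristic Sets for k-Acceptable Languages over Partially Ordered Alphabets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A characteristic set is a sample that forces a learning algorithm to identify its target, whatever correct examples are added. Jitpattanakul and Surarerks gave the bound O(n³k) on the total length of such a set for a language recognized by an n-state automaton with at most k interval edges per state. We determine the optimal worst-case bound for finite partially ordered alphabets. If the alphabet has width w, then O(nk log(2nw)) examples of total length O(n²k log(2nw)) suffice for a new algorithm, whose running time is polynomial in the sizes of the sample and the alphabet. For n ≥ 4 and k ≥ 2, no algorithm improves either bound by more than a constant factor in the worst case over alphabets of width at most w. Thus the number of letters need not enter the bound, but the logarithm of the width must.

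## 1. INTRODUCTION

Grammatical inference seeks a description of a language from examples of its strings. Gold introduced identification in the limit [1] and later studied the time and data that identification requires [2]. De la Higuera [3] formalized the data requirement through characteristic sets. The algorithm RPNI of Oncina and García [4] has characteristic sets of polynomial size for regular languages.

A k-acceptable language is recognized by a k-DFA, an automaton in which each state has at most k edges labelled by intervals of an ordered alphabet. Jitpattanakul and Surarerks [5] gave, for their algorithm KRPNI, characteristic sets with O(n²k) strings and total length O(n³k). They define an ordered alphabet to be a poset, although their examples are totally ordered.

Later work treats interval automata as symbolic automata. Fisman, Frenkel and Zilles [6] proved efficient identifiability over total orders. Habermehl and Loulergue [7] gave a smaller sample than that of [6], again over total orders. In our notation it has O(n²k) strings of length O(n). Mens and Maler [8] studied total orders and certain partial orders in the query model. Halving arguments in the style of Barzdin and Freivalds [9] apply to any finite alphabet, but their bounds grow with the number of letters and they do not supply an efficient learner.

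We prove the following results.

- Over every finite poset Σ of width w, a language with an n-state k-DFA has a characteristic set of **O(nk log(2nw)) strings and total length O(n²k log(2nw))**. The learner is a new algorithm, KPOSET, whose time is polynomial in the sample size and |Σ|. Given the characteristic set, it returns a k-DFA with at most n states (Theorems 1 and 2).
- For all n ≥ 4, k ≥ 2 and w ≥ 1, some alphabet of width at most w forces matching lower bounds on every learner (Theorem 3).

For total orders, this replaces O(n³k) by O(n²k log(2n)). For arbitrary posets, it shows that no bound in n and k alone is possible and identifies the missing term.

Several of our tools are known. Obtaining a sample from the run of a query algorithm is due to Goldman and Mathias [10]; see also [11]. Paying only for wrong predictions comes from self-directed learning [12], whose connection with teaching appears in [13]. We use a variant of Littlestone's Winnow [14], the tree of Kearns and Vazirani [15], the binary search of Rivest and Schapire [16], Hopcroft's smaller-half argument [17], and the vertex ordering of Matula and Beck [18]. The lower bound uses the counting argument of Kirkpatrick, Simon and Zilles [19] and a poset built on the standard example of Dushnik and Miller [20].

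The upper bound rests on two new steps. First, O(k) examples reduce the alphabet at a state to O(kw²) letters, however long its chains are. Second, Winnow weights are reused across suffixes, so that the costs log n and log w are added rather than multiplied.

Section 2 fixes notation and Section 3 presents the algorithm. Section 4 constructs the characteristic sets and proves the bounds. Sections 5 and 6 discuss the results and the remaining questions.

## 2. PRELIMINARIES

### 2.1 Basic definitions and notations

An *ordered alphabet* is a finite nonempty poset (Σ, ≤). Its intervals are the sets [a,b] = {z : a ≤ z ≤ b}. Its *width* w is the largest number of pairwise incomparable letters. By Dilworth's theorem [21], Σ can be partitioned into w chains Σ₁, …, Σ_w, and bipartite matching finds such a partition in polynomial time [22]. We fix this partition, and we fix a numbering of the letters for breaking ties.

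A *segment* is a set of consecutive letters of one chain Σᵢ. A *gap* is a pair (z,z′) in which z′ is the successor of z in its chain.

The empty string is λ, and logarithms have base 2. For a language L, put L(s) = 1 if s ∈ L and L(s) = 0 otherwise. Strings u and v are *equivalent* if L(ue) = L(ve) for every suffix e.

### 2.2 k-Acceptable languages and k-edge deterministic finite automata

An *interval automaton* M has finitely many states, an initial state, a set of accepting states, and edges labelled by intervals. As in [5], edges that leave the same state and have different targets must have disjoint intervals. A string is rejected if its run cannot be completed. If at most k edges leave each state, where k ≥ 1, then M is a *k-DFA* and its language is *k-acceptable*.

Let L be recognized by a k-DFA M with n states. Adding a rejecting sink gives a complete DFA with n+1 states. In a complete DFA with m states, two inequivalent states are distinguished by a string of length at most m−2 [23]. This gives the following facts.

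**(F1)** There are at most n+1 pairwise inequivalent strings. Inequivalent strings are distinguished by a suffix of length at most n−1. If ue ∈ L for some e, then this holds for some e of length at most n−1.

**(F2)** A complete DFA with at most n+1 states that does not recognize L errs on a string of length at most 2n.

For a string u, put letters z and z′ in the same *u-class* if uz and uz′ are equivalent. Call z *live* at u if uze ∈ L for some e, and *dead* otherwise. The *u-intervals* are the nonempty intervals of live letters that label edges leaving the state reached by u. There are none if M has no run on u.

**(F3)** There are at most k u-intervals. Each lies in one u-class, and together they cover the live letters. There are at most min(n,k) live u-classes and at most one dead u-class.

**Example.** We borrow the 2-DFA of [5] over 1 < 2 < 3 < 4 < 5. Its initial state is accepting, loops on [1,3], and moves on [4,5] to a rejecting state. That state loops on [1,1] and returns on [2,5]. The λ-classes are {1,2,3} and {4,5}. The 4-classes are {1} and {2,3,4,5}.

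### 2.3 Characteristic sets for language learning

A *sample of L* is a finite set S of examples (s, L(s)). We write |S| for their number and ‖S‖ for their total length. A learning algorithm is given the ordered alphabet and deterministically maps samples to automata.

**Definition 1 (characteristic set [3]).** A sample CS of L is *characteristic* for L and a learning algorithm if the algorithm returns an automaton recognizing L on every sample S of L with S ⊇ CS.

## 3. LEARNING k-ACCEPTABLE LANGUAGES

The algorithm KPOSET receives only the alphabet and a sample. It is not given n or k. We describe it through two operations.

A *test* is a list of one or two labelled strings. It is *correct* if its labels agree with L. Unless stated otherwise, tests are ordered by total length and then lexicographically.

- **Find(T)** returns the first correct test in the set T, or fails if there is none. **Label(s)** abbreviates Find on the two tests (s,0) and (s,1).
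- **Guess(s,β)** returns L(s). The guess is *wrong* if β ≠ L(s).

The computation with these answers is the *ideal run*. On an actual sample S, Find returns the first test of T whose examples all lie in S, and fails if there is none. Guess returns the label of s in S if there is one, and returns β otherwise.

We sometimes combine two predictors, numbered 0 and 1, by the *switching rule*: follow predictor 0 at first, and change predictor after every wrong guess. The wrong guesses are then alternately errors of the two predictors. Hence:

**(F4)** If one of the two predictors errs m times, the switching rule makes at most 2m+1 wrong guesses.

KPOSET consists of four procedures: Locate, Classify, Build and Present.

**Locate(u).** This procedure cuts the chains into segments, each lying in one u-class. For a letter c, define two sets of gaps, called *fronts*:

Up(c) = {(z,z′) : z ≤ c and z′ ≰ c},

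Low(c) = {(z,z′) : c ≤ z′ and c ≰ z}.

Two distinct gaps are *neighbours* if some front contains both. Repeatedly remove a gap with the fewest remaining neighbours, and order the gaps by their time of removal. This order depends only on the alphabet.

Start with Y = ∅. Apply Find to the tests

((uze, β), (uz′e, 1−β)), where (z,z′) is a gap outside Y, e ∈ Σ* and β ∈ {0,1}.

These tests are ordered first by their gap and then in the usual way. On success, add the gap found and all its later neighbours to Y, and repeat. On failure, cut the chains at the gaps of Y. Return the resulting segments and the set X of their least letters.

**Classify(u).** This procedure computes the u-classes. It first calls Locate(u). Put Xᵢ = X ∩ Σᵢ.

A *block* consists of w² consecutive elements of some Xᵢ. For a letter a, form N(a) by taking from each Xᵢ the w² least elements that are ≥ a, or all of them if there are fewer. The *head* of a pair (a,b) is {z ∈ N(a) : z ≤ b}. A *piece* is a nonempty subset of X that is a block or a head. Every piece A carries a positive weight x_A.

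To *scan* a set C ⊆ X with a suffix e, go through its letters in the fixed numbering and obtain the *value* L(uze) of each letter z by Guess. The guesses come from predictors W₀ and W₁.

For W_β, the pieces contained in C are *active* at the start of the scan. At a letter z, it predicts β if the active pieces containing z have total weight at least 1, and it predicts 1−β otherwise. After each of its own errors, it updates these pieces.

- *Promotion.* If z has value β, their weights are doubled.
- *Demotion.* If z has value 1−β, their weights are halved, and they become inactive for the rest of the scan.

Classify maintains disjoint subsets of X, called *cells*, and works in two phases.

1. Start with Z = X and no cells. In round j = 1, 2, …, apply Find to the tests (uze,1) with z ∈ Z and e ∈ Σ*. End the phase if it fails. Otherwise give every piece weight 1/(j²w⁷), and scan Z with the suffix found, using W₁. Move the letters of value 1 from Z to a new cell.
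2. Give every piece weight 1/w⁷. Then repeat the following until Find fails. Apply Find to the tests ((uze,1), (uz′e,0)) with z and z′ in a common cell. Scan that cell with the suffix found, running W₀ and W₁ on separate copies of the current weights and guessing by the switching rule. Split the cell by value. Keep the weights of W_β, where β is the value on the larger part, with β = 1 in a tie.

The output consists of the cells and, if it is nonempty, Z. Each letter of X stands for its whole segment. The first letter of each output class is its *representative*.

**Build.** This procedure maintains sets of strings P ⊆ R and a binary tree. The leaves are named by the members of P, and every internal node holds a suffix. Each string of R sits at a leaf.

To *sift* a string s through a node with suffix e, send it to child L(se). This value is obtained by Guess. Each node runs its own switching rule on the two constant predictors 0 and 1.

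Initially P = R = {λ}, and the tree is a single leaf. Whenever a string u enters P, including λ, call Label(u) and Classify(u). For each representative z, add uz to R and sift it from the root to a leaf.

The hypothesis H is the complete DFA with state set P and initial state λ, whose accepting states are the strings labelled 1. From u, all letters in the class represented by z lead to the name of the leaf of uz. Repeat the following steps.

1. Apply Find to the tests (s,β) that contradict H. If it fails, return H.
2. Let s = z₁…z_m be the string found, and let uᵢ be the state of H after i letters. Put αᵢ = L(uᵢzᵢ₊₁…z_m). The values α₀ and α_m are known and different. By binary search with Label, find i with αᵢ₋₁ ≠ αᵢ.
3. Put p = uᵢ, e = zᵢ₊₁…z_m and v = uᵢ₋₁z, where z represents the class of zᵢ at uᵢ₋₁. Replace the leaf p by a node with suffix e. Name its child αᵢ by p and its other child by v. Place p and v at their own leaves, and sift the other strings of the old leaf through the new node. Add v to P.

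If Label fails, or if v already belongs to P, then KPOSET *aborts*. It then returns the prefix tree automaton of the positive examples, with singleton intervals.

**Present.** If Build returns H, call a state of H *useful* if an accepting state is reachable from it. Keep the useful states and the initial state. A list of nonempty intervals is *valid* at a useful state u if H sends each interval from u to a single state, and the intervals cover exactly the letters that lead from u to useful states.

The maximal segments with a common useful target always form a valid list. In addition, read each sample string a₁b₁…a_jb_j of even length as the list [a₁,b₁], …, [a_j,b_j]. Among all these candidates, use a shortest valid list for the edges of u. The resulting interval automaton recognizes L(H) and is the output of KPOSET.

**Example.** In the ideal run for Section 2.2, Locate(λ) finds the gap (3,4) and returns X = {1,4}. The first hypothesis accepts every string, and the counterexample 4 creates a second state. Locate(4) finds the gap (1,2), and the next hypothesis is correct.

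## 4. CHARACTERISTIC SETS FOR LEARNING k-ACCEPTABLE LANGUAGES

Let L be recognized by a k-DFA M with n states. The set CS(M) consists of the following strings, labelled according to L:

1. the strings of the tests returned by Find, including Label, in the ideal run;
2. the strings on which the ideal run guesses wrongly;
3. for each useful state u of the final hypothesis, one *endpoint string* a₁b₁…a_jb_j that lists the u-intervals.

The *cost* of part of the ideal run is the number of strings that it contributes under items 1 and 2.

**Example.** In the running example, items 1 and 2 give the positive strings λ, 1, 3, 42, 412 and the negative strings 4, 41. The endpoint strings are 1345, which is positive, and 1125, which is negative.

Lemma 1 concerns only the alphabet. Lemmas 2–6 concern the ideal run.

**Lemma 1.** Every gap has at most 4w(w−1) later neighbours.

*Proof.* A front contains at most one gap from each chain, and so has at most w gaps.

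Fix a chain Σᵢ and one kind of front, Up or Low. For a gap g, let J(g) be the set of letters of Σᵢ whose front of this kind contains g. This set is the intersection of an initial and a final segment of Σᵢ, so it is a segment.

If J(g) and J(g′) meet, then the least letter of one, say J(g), belongs to the other. Charge the pair to g. Both gaps lie in the front of that letter, so g is charged at most w−1 times.

There are 2w choices of chain and kind. Hence any nonempty set V of gaps contains at most 2w(w−1)|V| pairs of neighbours, and some member has at most 4w(w−1) neighbours in V. Apply this to the gaps remaining at each removal. ∎

**Lemma 2.** Locate(u) has cost at most 4k. Each segment that it returns lies in one u-class, and |X| ≤ 8kw².

*Proof.* Let B be the set of gaps whose two letters lie in different u-classes. A gap has a correct test exactly when it belongs to B. Each success enlarges Y, so the procedure ends, and then B ⊆ Y. This proves the claim about segments.

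Let (z,z′) ∈ B. By (F3), one of its letters lies in a u-interval [a,b] and the other does not. If z ∈ [a,b], then a ≤ z′, so z′ ≰ b and the gap belongs to Up(b). If z′ ∈ [a,b], then z ≤ b, so a ≰ z and the gap belongs to Low(a). Thus at most 2k fronts cover B.

Each success selects the first gap of B∖Y. The selected gaps therefore occur in increasing order. No two are neighbours, because the later one would already have been in Y. Hence each front contains at most one of them, and there are at most 2k successes, each of cost 2. By Lemma 1,

|X| = |Y| + w ≤ 2k(4w(w−1) + 1) + w ≤ 8kw². ∎

**Lemma 3.** There are at most 16kw⁷ pieces. Moreover, there is a family G of at most 17k pieces such that:

(i) each member lies in one live u-class, and G covers the live letters of X;

(ii) each u-class D contains at most |D ∩ X| members of G.

*Proof.* As a ranges over one chain, the sets {z ∈ X : z ≥ a} are nested. They determine N(a), so there are at most w|X| nonempty sets N(a) in all.

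Each N(a) has at most w³ elements. As b ranges over one chain, the heads cut from N(a) are nested, so at most w³ distinct nonempty heads arise. There are therefore at most w|X|·w·w³ nonempty heads. There are also at most |X| blocks. The total is at most 2w⁵|X| ≤ 16kw⁷.

Let [a,b] be a u-interval. Its intersection with Xᵢ is an initial part of {z ∈ Xᵢ : z ≥ a}. If this intersection has at most w² elements, it lies in the head of (a,b). Otherwise it is a union of blocks. The head and these blocks all lie in [a,b].

By (F3), the live letters of X are thus covered by at most k heads and some blocks, each lying in one live class. Let G be an inclusion-minimal subcover. Then (i) holds.

If three blocks share a letter, one lies in the union of the other two. So every letter lies in at most two blocks of G, and G has at most 2|X|/w² ≤ 16k blocks. This gives |G| ≤ 17k. By minimality, each member of G has a letter that lies in no other member, which gives (ii). ∎

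For a family G′ ⊆ G, define

Φ(G′) = ∑_A x_A + 2 ∑_{A∈G′} log(2/x_A),

where the first sum is over all pieces. Weights start at no more than 1 and are doubled only when they are below 1. They therefore stay below 2, and Φ(G′) ≥ 0.

**Lemma 4.** Consider a scan of C. Suppose that each letter of C of value β lies in a member of G′ contained in C. Let t be the number of members of G′ contained in C whose letters have value 1−β. Let Φ and Φ′ be the values of Φ(G′) for the weights of W_β before and after the scan. Then W_β errs at most 2(Φ−Φ′) + 4t times.

*Proof.* All letters in a member of G′ have the same value, so members of value β are never demoted. Every promotion therefore doubles the weight of at least one member of G′. It lowers the second term of Φ(G′) by at least 2 and raises the first by less than 1.

A demotion lowers the first term by at least 1/2. It raises the second by 2 for each member of G′ that becomes inactive, which amounts to at most 2t over the scan.

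If there are m errors, it follows that Φ′ ≤ Φ − m/2 + 2t. ∎

**Lemma 5.** Classify(u) returns the u-classes and has cost O(k log(2nw)).

*Proof.* Letters of one u-class have equal values in every scan. Hence Z and all cells are always unions of sets D ∩ X, where D is a u-class. Dead letters never leave Z. Each successful Find in either phase increases the number of cells by one, so by (F3) there are at most min(n,k) successes.

When phase 1 ends, Z has no live letter. When phase 2 ends, no cell meets two classes. With Lemma 2, this proves that the output is correct. It remains to count wrong guesses.

*Phase 1.* Let G_j consist of the members of G inside the cell created in round j. Lemma 4 applies to that round with β = 1, G′ = G_j and t = 0. By Lemma 3, the round has at most

32k/j² + 4|G_j| log(2j²w⁷)

wrong guesses. The families G_j are disjoint and j ≤ n. The total is therefore at most 64k + 68k log(2n²w⁷).

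*Phase 2.* In each scan, apply Lemma 4 with G′ = G to the predictor whose weights are kept. Its hypothesis holds by Lemma 3(i), because every cell is a union of live sets D ∩ X. The differences Φ−Φ′ telescope. The kept predictors thus make at most

32k + 68k log(2w⁷) + 4τ

errors in all, where τ is the sum of the numbers t over the scans.

For A ∈ G, let D_A be the intersection of X with the class containing A. Whenever A is counted in t, it lies in the smaller part of a split, so its cell shrinks to at most half its size. Its cell always contains D_A. Hence A is counted at most log(|X|/|D_A|) times. Since log y ≤ y for all y > 0,

log(|X|/|D_A|) ≤ log(nw²) + |X|/(nw²|D_A|).

There are at most n live classes, so Lemma 3(ii) gives ∑_{A∈G} 1/|D_A| ≤ n. Therefore

τ ≤ 17k log(nw²) + |X|/w² ≤ 17k log(nw²) + 8k.

By (F4), the number of wrong guesses in phase 2 is at most twice the number of errors of the kept predictors, plus k. Adding phase 1, the successful Finds and Locate proves the bound. ∎

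**Lemma 6.** Build does not abort, and it returns a DFA H recognizing L. The states of H are pairwise inequivalent strings, and H reaches each state u on reading u. The total cost is O(nk log(2nw)), and every contributed string has length at most 3n.

*Proof.* We maintain the invariant that each string s ∈ R sits at the leaf determined by the true values L(se), and that each member of P sits at its own leaf.

In step 3, the string v sits at the leaf p, by the definition of H. By Lemma 5, v is equivalent to uᵢ₋₁zᵢ. Thus

L(ve) = αᵢ₋₁ ≠ αᵢ = L(pe).

It follows that v ≠ p, hence v ∉ P, and the split preserves the invariant. Label never fails in the ideal run, so there is no abort.

Two members of P are distinguished by the suffix at the lowest common ancestor of their leaves. By (F1), |P| ≤ n+1. Build therefore ends after at most n counterexamples, and then L(H) = L. Each member of P other than λ has the form uz with u ∈ P and z a representative, and it sits at its own leaf. By induction, H reaches each state on reading its name.

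*Cost.* The at most n+1 calls to Classify cost O(nk log(2nw)). The labels of P, the counterexamples and the binary searches cost O(n log(2n)), because counterexamples have length at most 2n by (F2).

For sifting, note that |R| ≤ 1 + (n+1)(k+1). At each internal node of the final tree, mark a child that has at most half of the leaves below that node. The constant predictor for the other child errs only on strings sent to the marked child. By (F4), the wrong guesses at the node number at most one plus twice the number of these strings. A path from the root passes through at most log(n+1) marked children. Sifting therefore costs at most n + 2|R| log(n+1).

*Lengths.* The set P is prefix-closed, so its members have length at most n. By (F1) and the order on tests, the suffixes found in Locate and Classify have length at most n−1. These procedures thus contribute strings of length at most 2n. Counterexamples have length at most 2n, so suffixes in the tree have length at most 2n−1. The strings used in binary search and sifting therefore have length at most 3n. ∎

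**Lemma 7.** On every sample S, KPOSET runs in time polynomial in ‖S‖ and |Σ| and returns an interval automaton consistent with S. If S is a sample of L containing CS(M), then Build performs the ideal run.

*Proof.* Find is evaluated by inspecting the examples and pairs of examples of S. Locate has at most |Σ| rounds.

In Classify, a test returned by Find lies in S, so the following scan reproduces its labels. Each round of phase 1 therefore shrinks Z, and each round of phase 2 splits a cell properly. There are at most |Σ| scans and at most |Σ| + |Σ|² pieces. Weights change only by doubling and halving, so they have polynomially many bits.

Unless KPOSET aborts, each round of Build adds to P a new string that occurs in S. Hence there are at most |S| rounds. Every suffix in the tree is a suffix of a sample string. Present also takes polynomial time, which proves the time bound.

The prefix tree automaton is consistent with S. Without an abort, the last Find shows that H is consistent with S, and Present preserves its language.

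Now let S ⊇ CS(M) be a sample of L, and suppose that the two runs agree up to some operation. For Find, every test contained in S is correct, and the first correct test, if there is one, lies in CS(M). The answers therefore agree. For Guess, a string that occurs in S receives its true label. A string that does not occur in S was guessed correctly in the ideal run, so it also receives its true label. By induction, the runs coincide. ∎

**Theorem 1.** Let L be recognized by an n-state k-DFA M over a finite poset. Then CS(M) is a characteristic set of L for KPOSET. On every sample of L containing CS(M), the output is a k-DFA with at most n states.

*Proof.* By Lemmas 6 and 7, Build returns H with L(H) = L. Its useful states are pairwise inequivalent strings that have extensions in L. They reach distinct states of M, so there are at most n of them. If L is nonempty, the initial state is useful. If L is empty, the output has one state and no edges.

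Since H reaches u on reading u, a letter leads from u to a useful state exactly when it is live at u. By (F3) and Lemma 5, the endpoint string of u gives a valid list of at most k intervals. Present chooses a list that is no longer. ∎

**Theorem 2.** If the alphabet in Theorem 1 has width w, then

|CS(M)| = O(nk log(2nw)) and ‖CS(M)‖ = O(n²k log(2nw)),

with absolute constants. The set CS(M) is computable from M in time polynomial in n, k and |Σ|.

*Proof.* Lemma 6 bounds items 1 and 2. Item 3 adds at most n strings, each of length at most 2k.

To compute the set, carry out the ideal run and answer Guess and Label by running M. For any other Find, consider each of the polynomially many choices of letters and labels. Breadth-first search in the completed M, or in its product with itself or with H, gives the first suitable suffix or counterexample. The first of the resulting tests is the answer. ∎

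We now show that these bounds cannot be lowered. The next lemma is the counting argument of [19].

**Lemma 8.** Let E be a set of m strings, and let L₀ be a language disjoint from E. For every learning algorithm, there is a set U ⊆ E such that every characteristic set of L₀ ∪ U contains at least m/2 strings of E.

*Proof.* If one of these languages has no characteristic set, the claim holds vacuously. Otherwise choose, for each U, a characteristic set with as few strings of E as possible.

Suppose that U and U′ differ only in the string s. One of the two chosen sets must contain s. Otherwise their union would be a sample of both languages, and the output on it would have to recognize both.

There are m2^(m−1) such unordered pairs. An occurrence of a string in a chosen set serves only one pair. Hence one of the 2^m chosen sets contains at least m/2 strings of E. ∎

**Theorem 3.** Let n ≥ 4, k ≥ 2 and w ≥ 1, and put r = ⌊n/4⌋. There is an ordered alphabet of width at most w with the following property. For every learning algorithm, regardless of running time, some language with a k-DFA of at most n states has, in each of its characteristic sets, at least

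(r/2) · max{ (k−1)⌊log(n/2)⌋, ⌊k/2⌋(⌊log w⌋−1) }

strings of length greater than r. Thus Ω(nk log(2nw)) strings and total length Ω(n²k log(2nw)) are necessary. This holds even if the target must have pairwise disjoint intervals at each state.

*Proof.* We give one construction for each term of the maximum and use the one with the larger term. Both start with a path of rejecting states s₀, …, s_{2r−1}, where s₀ is initial and a letter called 0 leads from each state to the next.

*First term.* Take the chain 0 < 1 < … < k−1, and put d = ⌊log(n/2)⌋. All edges have singleton intervals.

For each A ⊆ {0, …, d−1}, add a state t_A, which is accepting exactly when 0 ∈ A. Its only edge reads 0 and leads to the state indexed by {j−1 : j ∈ A, j ≥ 1}. Thus t_A accepts exactly {0^j : j ∈ A}.

For r ≤ i < 2r and 1 ≤ z < k, let z lead from sᵢ to an arbitrarily chosen t_A. This is a k-DFA with 2r + 2^d ≤ n states. The choices realize every subset of

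E = {0^i z 0^j : r ≤ i < 2r, 1 ≤ z < k, 0 ≤ j < d}.

Apply Lemma 8 with L₀ = ∅ and |E| = r(k−1)d.

*Second term.* This term is positive only when w ≥ 4. Put d = ⌊log w⌋−1 ≥ 1.

Define a poset Γ with a least letter ⊥, a greatest letter ⊤, letters y₁, …, y_d, and letters a_A and b_A for each A ⊆ {1, …, d}. The only further strict relations are

a_A < b_B when A ≠ B, and y_j < b_B when j ∈ B.

Pair each a_A with b_B, where B is the complement of A. Add ⊥ and ⊤ to one pair, and take each y_j alone. This partitions Γ into 2^d + d ≤ w chains, so its width is at most w.

For every A,

[⊥, b_A] = {⊥, b_A} ∪ {a_B : B ≠ A} ∪ {y_j : j ∈ A},

[a_A, ⊤] = {a_A, ⊤} ∪ {b_B : B ≠ A}.

These two intervals are disjoint, and their union is Γ∖{y_j : j ∉ A}.

Let Σ consist of h = ⌊k/2⌋ copies of Γ, with every letter of an earlier copy below every letter of a later copy. This changes neither the width nor the intervals within a copy. Let Λ be the set of the hd copies of the letters y_j. Every subset of Σ that contains Σ∖Λ is now a union of 2h ≤ k disjoint intervals.

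Call two distinct letters 0 and 1. For r ≤ i < 2r, let 1 lead from sᵢ to a new rejecting state gᵢ. From gᵢ, let an arbitrarily chosen superset of Σ∖Λ lead to a common accepting state without outgoing edges. This is a k-DFA with 3r+1 ≤ n states. The choices realize all languages L₀ ∪ U with U ⊆ E, where

L₀ = {0^i 1 z : r ≤ i < 2r, z ∉ Λ} and E = {0^i 1 z : r ≤ i < 2r, z ∈ Λ}.

Apply Lemma 8 with |E| = rhd.

In both constructions, the strings of E have length greater than r. The asymptotic bounds follow from ⌊log(n/2)⌋ ≥ (log 2n)/4 for n ≥ 4 and ⌊log w⌋−1 ≥ (log w)/3 for w ≥ 4. ∎

## 5. DISCUSSION

For n ≥ 4 and k ≥ 2, Theorems 2 and 3 show that the optimal worst-case size is Θ(n²k log(2nw)). The bound O(n³k) is therefore attainable over all alphabets of width at most w exactly when log w = O(n). Already for n = 4 and k = 2, some languages require (⌊log w⌋−1)/2 examples. The independence from the alphabet stated in [5] thus needs a restriction on the order, whichever learner is used.

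Small width is compatible with very large alphabets. Suppose that a musical note consists of a pitch from a chain and one of c articulations, with notes ordered componentwise. The width is at most c, so our bound does not depend on the number of pitches.

For the total order on {0, …, N−1}, the alphabet need not be listed. No gap has a neighbour, so the gaps can be taken in their natural order. Then |X| ≤ |S|+1, all pieces are singletons, and classes can be stored as unions of segments. KPOSET runs in time polynomial in ‖S‖ and log N.

The endpoint strings are an encoding device, used only to write the result with at most k edges per state. The language is identified without them. On a sample that does not contain CS(M), the output is consistent but may have more than k edges at a state. Our upper bounds concern KPOSET, and we do not claim them for KRPNI.

## 6. CONCLUSION AND FUTURE WORK

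For n ≥ 4 and k ≥ 2, we have determined, up to constant factors, the worst-case number and total length of the examples needed to identify k-acceptable languages over finite alphabets of width at most w. One algorithm, polynomial in the sample and alphabet sizes, attains both bounds. The lower bound uses particular posets, and other posets of the same width may need fewer examples. It remains to find the optimal bound for each individual poset, and to decide whether our bounds can be attained efficiently when a partial order is given only by a comparison procedure.
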